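\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\pa}{\partial}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A Gibbs phenomenon for DG approximations of optimal controls]{A Gibbs phenomenon for discontinuous Galerkin approximations of optimal controls with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49M25, 65L60, 49J15, 49K15}

\begin{abstract}
We study the discontinuous Galerkin method of degree $r\ge1$, with undiscretized control, for nonlinear optimal control problems of ordinary differential equations. Assuming quadratic growth and finitely many regular jumps, we ask whether the discrete control switches as often as the exact one. To each jump we attach an index $\mu$. If $-1<\mu<\mu_r^*$, where $\mu_r^*\in[2,8/3]$ is explicit, then on every fine mesh the switches near this jump lie in an interval of length $O(h^2)$, and there is exactly one if that interval contains no node. For every $r$ and every $\mu\notin[-1,\mu_r^*]$, we give an example with spurious switches on the scale of the mesh. On fine uniform meshes, the number of switches grows at least linearly in $-\mu$ for every problem in the class. Thus the total variation constraint used by Choi and Choi, which we show to be unnecessary for existence, can be active however large its radius is.
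\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is about the behavior of the discontinuous Galerkin (DG) method near a jump of an optimal control. The optimal control problem (OCP) under study is
\begin{equation}\label{ocp1}
\mbox{Minimize } J(u,x):=\int_0^T g(t,x(t),u(t))\,dt
\end{equation}
subject to
\begin{equation}\label{ocp2}
x'(t)=f(t,x(t),u(t))\quad\mbox{a.e. in } I:=(0,T),\qquad x(0)=x_0,\qquad u\in\U_{ad}.
\end{equation}
The state takes values in $\R^d$, and $\U_{ad}$ consists of the measurable functions with values in a compact box $U\subset\R^m$.

Discretizations of OCPs with discontinuous solutions have mostly been studied through error estimates. For control appearing linearly, the Euler scheme was analyzed by Alt, Felgenhauer and Seydenschwanz \cite{AFS}, and a higher order scheme for linear-quadratic problems by Scarinci and Veliov \cite{SV}. For semilinear problems and a first order scheme, Felgenhauer \cite{Fel} showed that the discrete control inherits the principal bang-singular-bang structure. The variational discretization of Hinze \cite{Hin} leaves the control undiscretized, so that it may switch between nodes; see \cite{DH} for bang-bang controls. Henriques et al.\ \cite{HLE} combined a high order DG method with mesh refinement.

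The closest work is that of Choi and Choi \cite{CC}, who analyzed the DG method of arbitrary degree for \eqref{ocp1}--\eqref{ocp2}. To obtain a semi-discrete solution, they minimize over the controls whose total variation $V(u)$ is at most $R$, where $R$ is at least twice the variation of the optimal control $\bar u$. This suggests a question that does not seem to have been asked: \emph{is this constraint harmless?} If $\bar u$ jumps once, does the DG control jump once, or can it jump back and forth?

We answer this question for degrees $r\ge1$, when $\bar u$ has finitely many regular jumps and the cost grows quadratically (Assumptions 1 and 2 below). The relevant quantity is the index
\[
\mu=\frac{[\bar x']\cdot[\bar\lambda']}{\kappa},
\]
where $[\bar x']$ and $[\bar\lambda']$ are the jumps of the derivatives of the state and the adjoint state, and $\kappa$ is the slope of the switching function. We find an explicit number $\mu_r^*\in[2,8/3]$ with the following property. If
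\begin{equation}\label{window}
-1<\mu<\mu_r^*,
\end{equation}
then on every fine mesh the discrete control switches once near the jump, except possibly within $O(h^2)$ of a node. For each $r$, examples show that neither end of \eqref{window} can be moved. As in the Gibbs phenomenon, therefore, raising the degree does not remove the oscillations.

On uniform meshes we also describe the limiting shape of the discrete control, which has two consequences for every problem in the class. The number of switches is at least of order $|\mu|$ as $\mu\to-\infty$. Moreover, if $\mu<-1$, the $L^1$ error is exactly of first order even when the jump is a node. We do not claim that every problem with index outside \eqref{window} has spurious switches, and we leave the two endpoint values open.

Throughout, $f$ and $g$ are of class $C^2$ on $[0,T]\times\R^d\times U$, bounded together with their derivatives up to order two, and all integrals are evaluated exactly. We write $\|\cdot\|_p$ for the norm of $L^p(I)$, $G(u)$ for the solution of \eqref{ocp2}, and $j(u):=J(u,G(u))$. Constants may depend on the problem and on $r$, but not on the mesh.

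Section \ref{sec-2} describes the method and states the results. In Section \ref{sec-3} we prove existence and a discrete maximum principle. Section \ref{sec-4} reduces the switching behavior to a problem on one interval and solves it. The switching theorems are proved in Section \ref{sec-5}, and the examples are given in Section \ref{sec-6}. Appendix \ref{app} contains the inequalities for Legendre polynomials that we need.

\section{DG formulation}\label{sec-2}

Let $0=t_0<\dots<t_N=T$, $I_n=(t_{n-1},t_n)$, $h_n=|I_n|$ and $h=\max h_n$. We denote by $\ell_n:\R\to\R$ the increasing affine map that sends $(-1,1)$ onto $I_n$. Fix $r\ge1$, and let $X_h^r$ be the space of $\R^d$-valued functions that are polynomials of degree at most $r$ on each $I_n$. With $\varphi_n^\pm=\varphi(t_n^\pm)$, set
\[
B(x,\varphi):=\sum_{n=1}^N\int_{I_n}x'\cdot\varphi\,dt+\sum_{n=1}^{N-1}(x_n^+-x_n^-)\cdot\varphi_n^++x_0^+\cdot\varphi_0^+ .
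\]
We write $z=(x,\lambda)$, $\nabla=\nabla_z$, $\JJ(a,b)=(b,-a)$ and
\[
H(t,z,u):=\lambda\cdot f(t,x,u)-g(t,x,u),\qquad \HH(t,z):=\max_{v\in U}H(t,z,v).
\]
The state and the adjoint state of a control $u$ form the solution $z(u)$ of $z'=\JJ\nabla H(t,z,u)$, $x(0)=x_0$, $\lambda(T)=0$. Their DG approximation $z_h(u)=(x_h,\lambda_h)\in X_h^r\times X_h^r$ is given by
\begin{equation}\label{dg}
\begin{aligned}
B(x_h,\varphi)&=\int_I f(t,x_h,u)\cdot\varphi\,dt+x_0\cdot\varphi_0^+,\\
B(\varphi,\lambda_h)&=\int_I\pa_xH(t,z_h,u)\cdot\varphi\,dt
\end{aligned}
\qquad\forall\,\varphi\in X_h^r.
\end{equation}
As in \cite{CC}, we put $G_h(u):=x_h$ and $j_h(u):=J(u,G_h(u))$.

We fix $\bar u\in\U_{ad}$, write $\bar z=(\bar x,\bar\lambda)=z(\bar u)$, and make two assumptions.

\medskip
\noindent\textbf{Assumption 1.} There are $\gamma,\epsilon>0$ such that $j(u)\ge j(\bar u)+\gamma\|u-\bar u\|_1^2$ for all $u$ in $\mathcal B:=\{u\in\U_{ad}:\|u-\bar u\|_1\le\epsilon\}$.

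\medskip
\noindent\textbf{Assumption 2.} The function $\HH$ is $C^{1,1}$ near $(t,\bar z(t))$ for all $t\in[0,T]$, except for finitely many times $\tau\in I$, called \emph{regular jumps}. Near each $(\tau,\bar z(\tau))$ we have $\HH=\max\{H^-,H^+\}$ with $H^\pm\in C^{1,1}$, and the switching function $S:=H^+-H^-$ satisfies
\[
S=0\quad\mbox{and}\quad\kappa:=\pa_tS+\nabla S\cdot\JJ\nabla H^->0\qquad\mbox{at }(\tau,\bar z(\tau)).
\]

Growth as in Assumption 1 is the usual conclusion of second order sufficient conditions for broken extremals \cite{MO}. Assumption 2 covers bang-bang controls whose switching functions have only simple, distinct, interior zeros. It also covers problems nonlinear in $u$ where the maximizer of $H$ is unique except at transversal ties between two points, and $\pa_u^2H$ is negative definite at all maximizers. See \cite{AM} for recent work on such extremals.

If $v$ maximizes $H(t,z,\cdot)$, then $H(\cdot,\cdot,v)$ touches $\HH$ from below at $(t,z)$. Comparing directional derivatives, we get $\nabla H(t,z,v)=\nabla\HH(t,z)$ wherever $\HH$ is differentiable. Near a jump we get
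\begin{equation}\label{phase}
\nabla H(t,z,v)=\nabla H^-(t,z)+w\nabla S(t,z)
\end{equation}
with $w\in[0,1]$, where $w=1$ if $S(t,z)>0$ and $w=0$ if $S(t,z)<0$. We call $w$ the \emph{phase}; if $S$ and $\nabla S$ both vanish we take $w=0$.

By Assumption 1, $\bar u$ satisfies Pontryagin's maximum principle. Since $\nabla S\cdot\JJ\nabla S=0$, it follows that $\frac{d}{dt}S(t,\bar z(t))=\kappa+O(|t-\tau|)$, so the phase of $\bar u$ is $\one_{\{t>\tau\}}$. Thus $\bar z'$ is piecewise Lipschitz, with jumps
\begin{equation}\label{jumps}
[\bar x']=\pa_\lambda S(\tau,\bar z(\tau)),\qquad[\bar\lambda']=-\pa_xS(\tau,\bar z(\tau)).
\end{equation}

\begin{defn}
The \emph{index} of the jump $\tau$ is $\mu:=[\bar x']\cdot[\bar\lambda']/\kappa$. A \emph{discrete solution} is a minimizer $\bar u_h$ of $j_h$ on $\mathcal B$.
\end{defn}

The index is zero if $\pa_xH$ does not depend on $u$, as in the usual tracking problems. Our first result shows that no constraint on the variation is needed for existence.

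\begin{thm}\label{thm-ex}
Under Assumptions 1 and 2, a discrete solution exists on every mesh with $h$ small enough. Every discrete solution, with $z_h=z_h(\bar u_h)$, satisfies
\[
\|\bar u_h-\bar u\|_1+\|z_h-\bar z\|_\infty\le Ch,\qquad H(t,z_h,\bar u_h)=\HH(t,z_h)\quad\mbox{a.e. in }I.
\]
\end{thm}

From now on we fix one jump $\tau$ and a sufficiently small open interval $D\ni\tau$, independent of $h$. On $D$, let $w_h$ be the phase of $\bar u_h$ and $S_h(t):=S(t,z_h(t))$. A \emph{switch} is a change of sign of $S_h$, inside an interval or across a node, and $n_h$ is the number of switches in $D$. In the bang-bang case, $\bar u_h=\bar u(\tau^\pm)$ a.e.\ where $\pm S_h>0$.

Let $P_r$ be the Legendre polynomial with $P_r(1)=1$, and define
\begin{equation}\label{mustar}
F(\xi):=\int_\xi^1P_r\,ds,\qquad\frac1{\mu_r^*}:=\max_{\xi,s\in[-1,1]}F(\xi)\,\frac{P_r(s)-P_r(\xi)}{s-\xi},
\end{equation}
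where the quotient means $P_r'(\xi)$ if $s=\xi$. Then $\mu_1^*=2$ and $\mu_2^*\approx2.15$, and Lemma \ref{lem-leg} shows that $2\le\mu_r^*\le8/3$ for all $r$.

\begin{thm}\label{thm-win}
Let Assumptions 1 and 2 hold and let $-1<\mu<\mu_r^*$. For every mesh with $h$ small enough and every discrete solution, there is $\tau_h=\tau+O(h)$ such that $S_h(t)$ has the sign of $t-\tau_h$ whenever $t\in D$ and $|t-\tau_h|>Ch^2$. Each $I_n$ contains at most one switch. In particular, $n_h=1$ if no node lies within $Ch^2$ of $\tau_h$.
\end{thm}

The next theorem shows that this range of indices is sharp for each $r$.

\begin{thm}\label{thm-sharp}
Let $\mu\notin\{-1,0,\mu_r^*\}$. There is a smooth problem with $d=m=T=1$ and solution $\bar u=\one_{(\tau,1)}$ of index $\mu$ that satisfies Assumptions 1 and 2 with $\mathcal B=\U_{ad}$, as well as $j''(\bar u)(v,v)=2\|v\|_2^2$. Along a sequence of uniform meshes with $h\to0$, it has the following properties for some $c>0$.
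\begin{enumerate}[(i)]
\item If $\mu<-1$ or $\mu>\mu_r^*$, there are discrete solutions with
\[
V(\bar u_h)\ge3V(\bar u)\qquad\mbox{and}\qquad\inf_{\sigma}\|\bar u_h-\one_{(\sigma,1)}\|_1\ge ch.
\]
Unless $r=1$ and $\mu>2$, all discrete solutions have these properties.
\item If $-1<\mu<\mu_r^*$, the discrete solution is unique, $V(\bar u_h)=V(\bar u)$, and $\|\bar u_h-\bar u\|_2=ch^{1/2}$.
\end{enumerate}
\end{thm}

These examples satisfy the hypotheses of \cite{CC}. By (i), the constraint $V(u)\le2V(\bar u)$ can exclude all discrete solutions. By (ii), the $L^2$ estimate of \cite[Theorem 2.4]{CC}, which predicts $O(h)$ here, needs a further hypothesis when $\bar u$ is discontinuous. The reason is the two-norm discrepancy: the coercivity of $j''$ need not persist in an $L^2$ neighborhood of $\bar u$, contrary to \cite[Lemma 4.2]{CC}.

Our last theorem applies to every index. For a uniform mesh, choose $n$ with $\tau\in\overline{I_n}$, and put $\ell=\ell_n$ and $\vartheta_h=\ell^{-1}(\tau)\in[-1,1]$. Let $\mathcal W$ be the set of measurable $w:\R\to[0,1]$ that agree with $\one_{(0,\infty)}$ outside a bounded set. For $w\in\mathcal W$ define
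\[
M_k(w):=\int_{-1}^1w(2k+s)P_r(s)\,ds,\qquad
\EE(w):=\int_\R|s|\,|w-\one_{(0,\infty)}|\,ds+\frac\mu2\sum_{k\in\mathbb Z}M_k(w)^2.
\]
Finally, let $c_r:=\sup_A|A|^{-1}(\int_AP_r\,ds)^2>0$, the supremum being taken over the sets $A\subset(-1,1)$ of positive measure. For instance, $c_1=8/27$.

\begin{thm}\label{thm-prof}
Let Assumptions 1 and 2 hold, and take discrete solutions on a sequence of uniform meshes with $h\to0$.
\begin{enumerate}[(i)]
\item Along a subsequence, $w_h\circ\ell$ converges weakly-$*$ on bounded sets to some $w\in\mathcal W$, and there is $\theta\in\R$ such that, for each $k\in\mathbb Z$,
\begin{equation}\label{limit}
\frac{2}{\kappa h}S_h(\ell(2k+s))\to p_k(s):=2k+s-\theta-\mu M_k(w)P_r(s)\quad\mbox{in }C^1[-1,1].
\end{equation}
Moreover, $\EE(w)\le\EE(\tilde w)$ for all $\tilde w\in\mathcal W$ with $\int_\R(\tilde w-w)\,ds=0$.
\item If $\mu<0$, then $\liminf n_h\ge\frac12c_r|\mu|-2$.
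\item Suppose that $\vartheta_h\to\vartheta$, and that either $\mu F(\vartheta)P_r(\vartheta)\ne0$, or $\vartheta=\pm1$ and $\mu<-1$. Then $\liminf h^{-1}\|\bar u_h-\bar u\|_1>0$.
\end{enumerate}
\end{thm}

The index depends on how the cost is written. Rewriting the cost can therefore move a jump into the range \eqref{window}, or far out of it.

\begin{cor}\label{cor}
Let Assumptions 1 and 2 hold, with $[\bar x']\ne0$ at $\tau$. Replacing $g$ by $g+\pa_t\Psi+\pa_x\Psi\cdot f$, with a suitable $\Psi\in C_c^\infty(I\times\R^d)$, preserves $j$ and both assumptions and gives the jump any prescribed index. For every $R$, one can choose $\Psi$ so that $V(\bar u_h)>R$ for all discrete solutions on all sufficiently fine uniform meshes.
\end{cor}

\section{Adjoint states and the discrete maximum principle}\label{sec-3}

In this section we prove Theorem \ref{thm-ex}. We use Radau projections and a continuous reconstruction, which are standard tools for DG time stepping \cite{MN,SS}.

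For a Lipschitz function $y$, let $\pi^\pm y$ be the piecewise polynomials of degree $r$ such that $y-\pi^\pm y$ is orthogonal on each $I_n$ to the polynomials of degree $r-1$, with $(\pi^-y)_n^-=y(t_n)$ and $(\pi^+y)_{n-1}^+=y(t_{n-1})$. By scaling, $\pi^\pm$ are bounded in $L^\infty(I_n)$ uniformly in $h_n$. Since they reproduce affine functions,
\begin{equation}\label{proj}
\begin{aligned}
\|y-\pi^\pm y\|_{L^\infty(I_n)}&\le C\inf_{c}\|y'-c\|_{L^1(I_n)},\\
\|(\pi^\pm y)'\|_{L^\infty(I_n)}&\le C\|y'\|_{L^\infty(I_n)}.
\end{aligned}
\end{equation}
We write $M(w):=\int_{-1}^1wP_r\,ds$.

\begin{lem}\label{lem-id}
Let $y$ be scalar and Lipschitz, and let $\alpha_n=\frac{h_n}2M(y'\circ\ell_n)$. Then
\[
(\pi^-y-\pi^+y)\circ\ell_n=\alpha_nP_r\quad\mbox{on }(-1,1),\qquad\int_{I_n}y'(\pi^-y-y)\,dt=\frac12\alpha_n^2.
\]
\end{lem}

\begin{proof}
Let $e=\pi^-y-y$ and $L_n=P_r\circ\ell_n^{-1}$. On $I_n$, $(\pi^-y)'$ is orthogonal to $L_n$ and $e$ is orthogonal to $L_n'$. As $e_n^-=0$, integration by parts gives
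\[
\alpha_n=-\int_{I_n}e'L_n\,dt=(-1)^re_{n-1}^+.
\]
The polynomial $\pi^-y-\pi^+y$ is a multiple of $L_n$ and equals $e_{n-1}^+$ at $t_{n-1}$, which proves the first identity. The second follows from $\int_{I_n}y'e\,dt=-\int_{I_n}e'e\,dt=\frac12(e_{n-1}^+)^2$.
\end{proof}

For $\varphi\in X_h^r$ we have $B(\pi^-y,\varphi)=B(y,\varphi)$ and $B(\varphi,\pi^+y)=B(\varphi,y)$, and $B$ is nondegenerate on $X_h^r$. Hence \eqref{dg} is equivalent to
\begin{equation}\label{rec}
x_h=\pi^-\hat x,\quad\lambda_h=\pi^+\hat\lambda,\qquad\hat z'=\JJ\nabla H(t,z_h,u),\quad\hat x(0)=x_0,\quad\hat\lambda(T)=0,
\end{equation}
where $\hat z=\hat z(u)=(\hat x,\hat\lambda)$ is Lipschitz. For small $h$ these equations have a unique solution, by the contraction principle on successive intervals. We also note that, for small $h$,
\begin{equation}\label{gron}
y(0)=0,\quad|y'|\le C|\pi^-y|+\phi\qquad\Longrightarrow\qquad\|y\|_\infty\le C'\|\phi\|_1.
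\end{equation}
Indeed, the numbers $a_n=\|y\|_{L^\infty(I_n)}$ satisfy $a_n\le\|\phi\|_1+C\sum_{k\le n}h_ka_k$, and the discrete Gronwall inequality applies. The same holds backward in time with $\pi^+$.

\begin{lem}\label{lem-stab}
Let Assumption 2 hold, let $h$ be small, and let $u,v\in\U_{ad}$. Then $z_h=z_h(u)$ and $\hat z'=\hat z(u)'$ are uniformly bounded, $|z_h-\hat z|\le Ch_n$ on $I_n$, and
\begin{align}
\|G_h(u)-G_h(v)\|_\infty&\le C\|u-v\|_1,\label{s1}\\
\|\hat z-z(v)\|_\infty+\|\hat z'-z(v)'\|_1&\le C\big(\|u-v\|_1+\|z_h-\hat z\|_1\big),\label{s2}\\
\|z_h-\hat z\|_1+|j_h(u)-j(u)|&\le Ch\big(h+\|u-\bar u\|_1\big).\label{s3}
\end{align}
\end{lem}

\begin{proof}
The uniform bounds and \eqref{s1} follow from \eqref{rec} and \eqref{gron}. Then \eqref{proj} gives $|z_h-\hat z|\le Ch_n$. The function $\hat z$ solves the equation for $z(v)$ up to a residual bounded by $C(|u-v|+|z_h-\hat z|)$. Gronwall's inequality, applied first to $x$ and then to $\lambda$, gives \eqref{s2}.

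Since $\bar z'$ has bounded variation, \eqref{proj} and \eqref{s2} with $v=\bar u$ yield
\[
\|z_h-\hat z\|_1\le Ch\big(\|\hat z'-\bar z'\|_1+hV(\bar z')\big)\le Ch\big(h+\|u-\bar u\|_1\big).
\]
Finally, $|j_h(u)-j(u)|\le C\|x_h-G(u)\|_1\le C\|z_h-\hat z\|_1$ by \eqref{s2} with $v=u$.
\end{proof}

\begin{lem}\label{lem-exp}
Let $u,v\in\U_{ad}$, $z_h=z_h(v)$ and $\delta x=G_h(u)-G_h(v)$. Write $\Delta H=H(t,z_h,u)-H(t,z_h,v)$, and define $\Delta\pa_xH$ in the same way. Then
\[
j_h(u)-j_h(v)=-\int_I\Delta H\,dt-\int_I\Delta\pa_xH\cdot\delta x\,dt+O(\|\delta x\|_2^2).
\]
\end{lem}

\begin{proof}
By \eqref{dg},
\[
\int_I\lambda_h\cdot\big(f(t,x_h+\delta x,u)-f(t,x_h,v)\big)\,dt=B(\delta x,\lambda_h)=\int_I\pa_xH(t,z_h,v)\cdot\delta x\,dt.
\]
Therefore $j_h(u)-j_h(v)$ equals
\[
-\int_I\big(H(t,x_h+\delta x,\lambda_h,u)-H(t,z_h,v)-\pa_xH(t,z_h,v)\cdot\delta x\big)\,dt,
\]
and the claim follows by Taylor expansion in $\delta x$.
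\end{proof}

For existence we follow an idea of Neustadt \cite{Neu}. We use the following form of Lyapunov's convexity theorem, which results from \cite{Aum} and Filippov's selection lemma. If $\Phi:I\times U\to\R^k$ is bounded, measurable in $t$ and continuous in $u$, then $\{\int_I\Phi(t,u(t))\,dt:u\in\U_{ad}\}$ is compact.

\begin{proof}[Proof of Theorem \ref{thm-ex}]
Let $(u_k)$ be a minimizing sequence in $\mathcal B$. Since $X_h^r$ is finite dimensional, we may assume that $G_h(u_k)\to x_*$ uniformly. Let $\Phi(t,v)$ have the components $g(t,x_*,v)$, $|v-\bar u(t)|$ and $f(t,x_*,v)\cdot\varphi(t)$, where $\varphi$ runs through a basis of $X_h^r$. Along a subsequence,
\[
\int_I\Phi(t,u_k)\,dt\to\int_I\Phi(t,u_*)\,dt\qquad\mbox{for some }u_*\in\U_{ad}.
\]
Then $u_*\in\mathcal B$. Passing to the limit in \eqref{dg} gives $x_*=G_h(u_*)$, and hence $j_h(u_*)=\lim j_h(u_k)$.

For any minimizer, Assumption 1 and \eqref{s3} give
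\[
\gamma\|\bar u_h-\bar u\|_1^2\le(j-j_h)(\bar u_h)+(j_h-j)(\bar u)\le Ch\big(h+\|\bar u_h-\bar u\|_1\big).
\]
Thus $\|\bar u_h-\bar u\|_1\le Ch$, and Lemma \ref{lem-stab} gives $\|\hat z-\bar z\|_\infty+\|z_h-\bar z\|_\infty\le Ch$.

Suppose that the maximum condition fails on a set of positive measure. As $U$ is separable, there are $v\in U$ and $\eta>0$ such that $H(t,z_h,v)\ge H(t,z_h,\bar u_h)+\eta$ on a set of positive measure. Replace $\bar u_h$ by $v$ on a subset of small measure $\delta$. The new control lies in $\mathcal B$, since $Ch<\epsilon$. By Lemma \ref{lem-exp} and \eqref{s1}, its cost is at most $j_h(\bar u_h)-\eta\delta+C\delta^2$, a contradiction.
\end{proof}

\section{Analysis on a single interval}\label{sec-4}

\subsection{The discrete switching function}
Along the exact extremal, the kinks of $\bar x$ and $\bar\lambda$ cancel in $S$. The DG method applies different projections to the two functions, and the next lemma computes what is left over.

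\begin{lem}\label{lem-sw}
Let Assumptions 1 and 2 hold. There is a constant $L_0$ such that, for small $h$ and every discrete solution, there is $\hat\tau=\tau+O(h)$ with the following properties, where $\theta_n:=\ell_n^{-1}(\hat\tau)$.
\begin{enumerate}[(i)]
\item If $|\theta_n|\ge L_0$, then $S_h$ has the sign of $t-\hat\tau$ on $I_n\cap D$.
\item If $|\theta_n|\le L$ for a fixed $L$, then
\[
\frac2{\kappa h_n}S_h(\ell_n(s))=s-\theta_n-\mu M(w_h\circ\ell_n)P_r(s)+e_n(s),\qquad\|e_n\|_{C^1[-1,1]}\le C_Lh.
\]
\end{enumerate}
Moreover, $|\hat\tau-\tau|\le C\|\hat z-\bar z\|_\infty$.
\end{lem}

\begin{proof}
By Theorem \ref{thm-ex}, \eqref{phase} and \eqref{rec},
\begin{equation}\label{zhat}
\hat z'=\bar z'(\tau^-)+w_h[\bar z']+O(h+|t-\tau|)\quad\mbox{a.e. in }D.
\end{equation}
Put $\hat S(t)=S(t,\hat z(t))$ and $\nu=\nabla S(\tau,\bar z(\tau))$. Since $\nu\cdot[\bar z']=0$, we have $\hat S'=\kappa+O(h+|t-\tau|)$. We choose $D$ so small that $\hat S'\ge\kappa/2$ for small $h$. As $|\hat S(\tau)|\le C\|\hat z-\bar z\|_\infty\le Ch$, the function $\hat S$ has a unique zero $\hat\tau$ in $D$, and this zero satisfies the stated bounds.

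On $I_n\cap D$ we have $|S_h-\hat S|\le Ch_n$ and $|\hat S|\ge\frac\kappa4h_n(|\theta_n|-1)$. This proves (i).

For (ii), write $\phi\approx\psi$ if $\phi-\psi=O(hh_n)$ and $(\phi-\psi)'=O(h)$ on $I_n$. Here $|t-\hat\tau|\le Ch_n$, so that $\hat S\approx\kappa(t-\hat\tau)$. Let $Y'=w_h$. By \eqref{zhat} and \eqref{proj},
\[
x_h-\hat x\approx[\bar x'](\pi^-Y-Y),\qquad\lambda_h-\hat\lambda\approx[\bar\lambda'](\pi^+Y-Y).
\]
The functions $z_h'$ and $\hat z'$ are bounded. On the segment between $(t,\hat z)$ and $(t,z_h)$, the first derivatives of $S$ differ by $O(h)$ from their values at $(\tau,\bar z(\tau))$. Using \eqref{jumps}, we obtain
\[
S_h-\hat S\approx\nu\cdot(z_h-\hat z)\approx-\kappa\mu(\pi^-Y-\pi^+Y).
\]
Lemma \ref{lem-id} now gives (ii).
\end{proof}

\subsection{Profiles}
Dropping the remainder $e_n$ leads to a problem that depends on the OCP only through $\mu$.

\begin{defn}
A measurable $w:(-1,1)\to[0,1]$ is a \emph{profile} for $\theta\in\R$ if $w=1$ a.e.\ on $\{p>0\}$ and $w=0$ a.e.\ on $\{p<0\}$, where
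\[
p(s):=s-\theta-\mu M(w)P_r(s).
\]
\end{defn}

Profiles exist for every $\theta$. Indeed, the functional
\begin{equation}\label{cell}
E_\theta(w):=\int_{-1}^1(\theta-s)\big(w-\one_{\{s>\theta\}}\big)\,ds+\frac\mu2M(w)^2,\qquad0\le w\le1,
\end{equation}
is weakly-$*$ continuous, and its derivative at $w$ is $-p$. So it has minimizers, and each of them is a profile.

Set $\Theta(\xi):=\xi-\mu F(\xi)P_r(\xi)$ for $|\xi|\le1$ and $\Theta(\xi):=\xi$ otherwise. This function is continuous because $F(\pm1)=0$. For $w=\one_{(\xi,1)}$ we have $M(w)=F(\xi)$ and $p(\xi)=\Theta(\xi)-\theta$. If in addition $\theta=\Theta(\xi)$, then
\begin{equation}\label{step}
p(s)=(s-\xi)\Big(1-\mu F(\xi)\frac{P_r(s)-P_r(\xi)}{s-\xi}\Big).
\end{equation}

\begin{lem}\label{lem-win}
Let $-1<\mu<\mu_r^*$. Then $\Theta$ is increasing and has a Lipschitz inverse. For every $\theta$ and every profile, $p'>0$ at each zero of $p$ in $[-1,1]$.
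\end{lem}

\begin{proof}
On $(-1,1)$ we have $\Theta'=1+\mu P_r^2-\mu FP_r'$. Since $P_r^2\le1$ and $0\le FP_r'\le1/\mu_r^*$ by \eqref{Fform} and \eqref{mustar}, we get $\Theta'\ge\min\{1+\mu,1-\mu/\mu_r^*\}>0$.

\emph{The case $\mu>0$.} Two profiles for the same $\theta$ satisfy
\begin{equation}\label{mono}
0\le\int_{-1}^1(p_1-p_2)(w_1-w_2)\,ds=-\mu M(w_1-w_2)^2,
\end{equation}
so $p$ is determined by $\theta$. If $|\theta|\ge1$, there is a constant profile, and $p=s-\theta$. If $|\theta|<1$, take $\xi=\Theta^{-1}(\theta)$. The second factor in \eqref{step} is positive, so $\one_{(\xi,1)}$ is a profile. The only zero of $p$ is $\xi$, and $p'(\xi)>0$.

\emph{The case $-1<\mu\le0$.} Suppose that $p(c)=0$ and $p'(c)\le0$. Then $\mu M(w)\ne0$, and we may write $p=s-\theta-aP$ with $a>0$ and $P=\pm P_r$. We have
\begin{equation}\label{contra}
aP'(c)\ge1,\qquad\int_{-1}^1wP\,ds=\frac a\mu<-a.
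\end{equation}
Put $b=3^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
a<\Big|\int_{-1}^1\big(w-\tfrac12\big)P\,ds\Big|\le(2r+1)^{-1/2}\le b.
\]
For $r=1$ this contradicts $aP'(c)\ge1$, so let $r\ge2$.

Let $\eta$ be the first point of $[-1,1]$ where $p\ge0$, and $\xi$ the last point where $p\le0$. Then $\eta\le c\le\xi$, $w=0$ on $(-1,\eta)$, and $w=1$ on $(\xi,1)$. From $p(\xi)\le p(\eta)$ we get
\begin{equation}\label{len}
\xi-\eta\le a\big(P(\xi)-P(\eta)\big).
\end{equation}
If $y\in[\eta,\xi]$ and $P'(y)\ge0$, then $\int_y^1P\,ds\ge0$ by \eqref{Fform}. Hence \eqref{contra} implies
\begin{equation}\label{key}
a<\int_y^\xi(1-w)P\,ds-\int_\eta^ywP\,ds.
\end{equation}
By Lemma \ref{lem-leg}, all critical values of $P$ lie in $[-b,b]$. Since $P'(c)>0$, it follows that
\[
P\le\max\{b,P(\xi)\}\ \mbox{ on }[c,\xi],\qquad P\ge\min\{-b,P(\eta)\}\ \mbox{ on }[\eta,c].
\]
In particular, $P'(\xi)\ge0$ if $P(\xi)>b$, and $P'(\eta)\ge0$ if $P(\eta)<-b$. There are four possibilities.
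\begin{enumerate}[(a)]
\item If $P(\xi)\le b$ and $P(\eta)\ge-b$, take $y=c$. Then \eqref{key} and \eqref{len} give $a<b(\xi-\eta)\le2b^2a$.
\item If $P(\xi)>b$ and $P(\eta)\ge-b$, then $P\ge-b$ on $[\eta,\xi]$. Taking $y=\xi$ gives $a<b(\xi-\eta)\le b(1+b)a$.
\item If $P(\xi)\le b$ and $P(\eta)<-b$, then $P\le b$ on $[\eta,\xi]$. Taking $y=\eta$ gives the same inequality.
\item If $P(\xi)>b$ and $P(\eta)<-b$, then $P$ has no zero in $[\xi,1]$ or in $[-1,\eta]$, since a zero would force a critical value outside $[-b,b]$. By interlacing, the largest zero of $P_r$ is at least that of $P_2$, which is $b$. Hence $2b<\xi-\eta\le2a$.
\end{enumerate}
Each is impossible, because $2b^2<1$, $b(1+b)<1$ and $a<b$.
\end{proof}

\begin{lem}\label{lem-out}
Let $r\ge2$ and $\mu>\mu_r^*$. For each $\theta$ the profile is unique. For $\theta$ in a nonempty open subset of $(-1,1)$, there are $-1<s_1<s_2<1$ with $p(s_1)>0>p(s_2)$.
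\end{lem}

\begin{proof}
By \eqref{mono}, $p$ is unique, and it is not the zero polynomial because $r\ge2$. So the profile $w_\theta$ is unique and takes only the values $0$ and $1$. Weak-$*$ limits of profiles are profiles, and hence $\theta\mapsto w_\theta$ is weakly-$*$ continuous. Also $w_{-1}=1$ and $w_1=0$.

Choose $\xi\in(-1,1)$ such that the second factor in \eqref{step} is negative for some $s$. Then choose $\theta\in(-1,1)$ with $\int_{-1}^1w_\theta\,ds=1-\xi$. If $w_\theta$ were nondecreasing, it would equal $\one_{(\xi,1)}$. Then $p(\xi)=0$, and \eqref{step} would contradict the definition of a profile. This gives $s_1$ and $s_2$, and the strict inequalities persist for nearby $\theta$.
\end{proof}

\section{Switching results for the semi-discrete case}\label{sec-5}

We first prove the result for arbitrary meshes.

\begin{proof}[Proof of Theorem \ref{thm-win}]
By Lemma \ref{lem-sw}(i), it suffices to consider the intervals with $|\theta_n|\le L_0$. Let $q_n=\frac2{\kappa h_n}S_h\circ\ell_n$.

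We claim that, for small $h$, $q_n'>0$ at every zero of $q_n$ in $[-1,1]$. Otherwise there is a sequence of counterexamples with $h\to0$. Along a subsequence, $\theta_n$ and the offending zeros converge, and $w_h\circ\ell_n$ converges weakly-$*$ to some $w$. By Lemma \ref{lem-sw}(ii), $q_n$ converges in $C^1$ to the corresponding polynomial $p$. So $w$ is a profile and $p$ has a zero at which $p'\le0$, contrary to Lemma \ref{lem-win}.

Thus there is $\xi_n\in[-1,1]$ such that $q_n$ has the sign of $s-\xi_n$ on $(-1,1)$. In particular, $I_n$ contains at most one switch. The number
\[
q_n(\xi_n)=\Theta(\xi_n)-\theta_n+e_n(\xi_n)
\]
is zero if $|\xi_n|<1$, nonnegative if $\xi_n=-1$, and nonpositive if $\xi_n=1$. Therefore
\begin{equation}\label{xin}
\xi_n\mbox{ is the point of }[-1,1]\mbox{ nearest to }\Theta^{-1}\big(\theta_n-e_n(\xi_n)\big).
\end{equation}

Choose $k$ with $\hat\tau\in\overline{I_k}$, and set $\tau_h=\ell_k(\Theta^{-1}(\theta_k))$. By \eqref{xin}, $|\ell_k(\xi_k)-\tau_h|\le Ch^2$. Next, suppose that $n>k$ and that $S_h$ is not positive throughout $I_n$. Then $\theta_n\le-1<\xi_n$, so \eqref{xin} forces $\theta_n\ge-1-Ch$ and $\xi_n\le-1+Ch$. It follows that
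\[
\hat\tau\le t_k\le\ell_n(\xi_n)\le\hat\tau+Ch^2.
\]
Since $\Theta^{-1}$ is Lipschitz and fixes $1$, also $|t_k-\tau_h|\le Ch^2$. So the part of $I_n$ where $S_h\le0$ lies within $Ch^2$ of $\tau_h$. The case $n<k$ is symmetric.
\end{proof}

We now turn to uniform meshes and an arbitrary index.

\begin{proof}[Proof of Theorem \ref{thm-prof}]
(i) By Lemma \ref{lem-sw}, $\ell^{-1}(\hat\tau)$ is bounded and $w_h\circ\ell=\one_{(0,\infty)}$ outside a fixed bounded set. We extract limits $\theta$ and $w$. Then \eqref{limit} follows from part (ii) of that lemma. Note that $w(2k+s)$ equals $1$ where $p_k(s)>0$ and $0$ where $p_k(s)<0$.

To prove minimality we construct a competitor. Let $u^\pm$ be limit points of maximizers of $H(t,\bar z(t),\cdot)$ as $t\to\tau^\pm$. For $t\ne\tau$ near $\tau$ and such a maximizer $v$, the function $H(\cdot,\cdot,v)$ touches the active branch from below at $(t,\bar z(t))$. Passing to the limit, we see that $H(\cdot,\cdot,u^\pm)$ and $H^\pm$ have the same value and first derivatives at $(\tau,\bar z(\tau))$.

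Let $K=(-2k_0-1,2k_0+1)$ contain the support of $\tilde w-w$. By Lyapunov's theorem we may assume that $\tilde w$ takes only the values $0$ and $1$ on $K$, without changing $\EE(\tilde w)$ or $\int_K\tilde w\,ds$. On $\ell(K)$ let $u=u^+$ where $\tilde w\circ\ell^{-1}=1$ and $u=u^-$ elsewhere. Outside $\ell(K)$ let $u=\bar u_h$. Then $u\in\mathcal B$ for small $h$.

Define $Z$ by $Z(0)=0$ and $Z'=(\tilde w\circ\ell^{-1}-w_h)\one_{\ell(K)}$. Then $Z=O(h)$ on $\ell(K)$, and $Z=o(h)$ elsewhere because $\int(\tilde w-w)\,ds=0$. We apply Lemma \ref{lem-exp} with $v=\bar u_h$. On $\ell(K)$, the maximum condition, \eqref{phase} and \eqref{jumps} give
\[
\Delta H=S_hZ'+O(h^2),\qquad\Delta\pa_xH=-[\bar\lambda']Z'+O(h),
\]
\[
f(t,x_h,u)-f(t,x_h,\bar u_h)=[\bar x']Z'+O(h).
\]
The function $y=\hat x(u)-\hat x(\bar u_h)-[\bar x']Z$ therefore satisfies
\[
|y'|\le C|\pi^-y|+C|\pi^-Z|+Ch\one_{\ell(K)}.
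\]
By \eqref{gron}, $\|y\|_\infty=o(h)$. Thus $\delta x=[\bar x']\pi^-Z+o(h)$ uniformly, and $\|\delta x\|_2^2=o(h^2)$. We conclude that
\[
0\le j_h(u)-j_h(\bar u_h)=-\int_{\ell(K)}S_hZ'\,dt+\kappa\mu\int_IZ'\pi^-Z\,dt+o(h^2).
\]
By Lemma \ref{lem-id}, the last integral equals $\frac12Z(T)^2+\frac{h^2}8\sum_kM_k(Z'\circ\ell)^2$. We divide by $\kappa h^2/4$ and use \eqref{limit} to obtain
\[
0\le-\int_\R s(\tilde w-w)\,ds+\mu\sum_kM_k(w)M_k(\tilde w-w)+\frac\mu2\sum_kM_k(\tilde w-w)^2.
\]
The right-hand side is $\EE(\tilde w)-\EE(w)$.

(ii) Apply (i) to a subsequence along which $n_h$ tends to its lower limit. Let $(2l-1,2l+1)$ be the first interval of the rescaled mesh on which $w=1$ a.e., and let $(2k-1,2k+1)$ be the last one before it on which $w=0$ a.e. For $A\subset(-1,1)$, take $\tilde w=w+\one_{A+2k}-\one_{A+2l}$. Minimality gives
\[
0\le2(l-k)|A|+\mu\Big(\int_AP_r\,ds\Big)^2,
\]
so that $l-k\ge\frac12c_r|\mu|$. For $k<i<l$, the polynomial $p_i$ either changes sign in $(-1,1)$ or vanishes identically. The latter requires $\theta=2i$, so it happens at most once. By \eqref{limit}, $n_h\ge l-k-2$ for small $h$.

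(iii) Suppose that $\|\bar u_h-\bar u\|_1=o(h)$ along a subsequence, and apply (i) to it. By \eqref{s2} and \eqref{s3},
\[
\|\hat z-\bar z\|_\infty+\|\hat z'-\bar z'\|_1=o(h).
\]
Hence $\hat\tau=\tau+o(h)$, that is, $\theta=\vartheta$. Since $\mu\ne0$, we have $[\bar z']\ne0$, and \eqref{zhat} shows that $w=\one_{(\vartheta,\infty)}$.

In the first case $|\vartheta|<1$, and $p_0$ must vanish at $\vartheta$. This means $\mu F(\vartheta)P_r(\vartheta)=0$, a contradiction. In the second case, exchange the values of $w$ on $(\vartheta-\delta,\vartheta)$ and $(\vartheta,\vartheta+\delta)$. As $|P_r(\pm1)|=1$, this changes $\EE$ by $(1+\mu)\delta^2+O(\delta^3)$, which is negative for small $\delta$. This contradicts (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The added term is $\frac d{dt}\Psi(t,x(t))$, so $j$ is unchanged. The new Hamiltonian is $H(t,x,\lambda-\pa_x\Psi,u)-\pa_t\Psi$, and the new adjoint state is $\bar\lambda+\pa_x\Psi(t,\bar x)$. Hence Assumption 2 holds with the same $\kappa$, and the new index is
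\[
\mu+\kappa^{-1}[\bar x']\cdot\pa_x^2\Psi(\tau,\bar x(\tau))[\bar x'].
\]
This can be any real number.

All switches occur within $O(h)$ of $\tau$. There, by \eqref{zhat}, $f(\tau,\bar x(\tau),\bar u_h(t))=\bar x'(\tau^\pm)+O(h)$ for a.e.\ $t$ with $\pm S_h(t)>0$. So $V(\bar u_h)\ge cn_h$ for small $h$, where $c>0$ depends only on $f$ and $[\bar x']$. It remains to make the index sufficiently negative and apply Theorem \ref{thm-prof}(ii).
\end{proof}

\section{Examples}\label{sec-6}

In this section we prove Theorem \ref{thm-sharp}, using a problem whose discrete solutions can be described exactly. Let $T=1$, $U=[0,1]$ and $\tau\in(0,1)$, and let $\chi\in C_c^\infty(0,1)$ equal $1$ near $\tau$. Consider $x'=u$, $x(0)=0$, with
\[
g(t,x,u)=(\tau-t)u+u^2(1-u)^2+\frac\mu2\chi'(t)x^2+\mu\chi(t)xu.
\]
The states $x$ and $x_h=\pi^-x$ are uniformly bounded, so we may cut off $g$ for large $|x|$. The last two terms form a total derivative, and
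\[
j(u)=\int_0^1\big((\tau-t)u+u^2(1-u)^2\big)\,dt.
\]
For $\bar u=\one_{(\tau,1)}$ we get $j''(\bar u)(v,v)=2\|v\|_2^2$ and
\[
j(u)-j(\bar u)\ge\int_0^1|t-\tau|\,|u-\bar u|\,dt\ge\frac14\|u-\bar u\|_1^2\qquad\forall\,u\in\U_{ad}.
\]
Moreover, $\HH=\max\{0,S\}-\frac\mu2\chi'x^2$ with $S=\lambda-\mu\chi x+t-\tau$, and $\bar\lambda=\mu\chi\bar x$. So both assumptions hold, $\kappa=1$, and the index is $\mu$.

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
Call $I_n$ \emph{central} if $\chi=1$ on it. By Theorem \ref{thm-ex}, $S(t,z_h)=t-\tau+O(h)$ on $I$. So for small $h$ every discrete solution equals $\bar u$ outside the central intervals.

For any control with this property, $x_h=x$ outside the central intervals, since $x$ is affine on each of the others. Lemma \ref{lem-id} then gives
\[
j_h(u)-j(\bar u)=\frac{h^2}4\sum_{I_n\ \mathrm{central}}E_{\ell_n^{-1}(\tau)}(u\circ\ell_n)+\int_0^1u^2(1-u)^2\,dt,
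\]
with $E_\theta$ as in \eqref{cell}. By Lyapunov's theorem, $E_\theta$ has a minimizer with values in $\{0,1\}$. Hence the discrete solutions are exactly the $\{0,1\}$-valued controls that minimize each term of this sum and equal $\bar u$ elsewhere.

For a rational $\theta\in(-1,1)$, take $\tau=(1+\theta)/2$ and the uniform meshes for which $(N-1)\tau$ is an integer. Then $\ell_n^{-1}(\tau)=\theta$ on the interval containing $\tau$, and $|\ell_n^{-1}(\tau)|>1$ on all others. We say that this choice realizes $\theta$.

(i) It suffices to find two sets of measure at least $ch$, the first lying to the left of the second, such that $\bar u_h=1$ on the first and $\bar u_h=0$ on the second. Indeed, any $\one_{(\sigma,1)}$ then differs from $\bar u_h$ on one of these sets. Also $V(\bar u_h)\ge3$, since $\bar u_h=0$ near $0$ and $\bar u_h=1$ near $1$.

If $\mu<-1$, take $\tau=1/2$ and $N$ even. The interval to the right of $\tau$ has $\theta=-1$, and
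\[
E_{-1}(\one_{(-1+\delta,1)})=\tfrac12(1+\mu)\delta^2+O(\delta^3)<0
\]
for small $\delta$. The first term in \eqref{cell} is nonnegative, so all minimizers satisfy $|M(w)|\ge c>0$. Since $|M(w)|=|M(1-w)|\le\int_{-1}^1(1-w)\,ds$, this gives the second set. The interval to the left of $\tau$ gives the first set in the same way.

If $\mu>\mu_r^*$ and $r\ge2$, realize a rational $\theta$ provided by Lemma \ref{lem-out}. Neighborhoods of $s_1$ and $s_2$ give the two sets.

If $\mu>2$ and $r=1$, realize $\theta=0$. Then $E_0(w)=\frac12-M(w)+\frac\mu2M(w)^2$, which is minimal exactly when $M(w)=1/\mu$. The minimizer $w=\one_{(0,\sqrt{2/\mu})}$ gives the two sets.

(ii) Realize a rational $\theta$ with $F(\theta)P_r(\theta)\ne0$. By Lemma \ref{lem-win}, every profile is a step $\one_{(\xi,1)}$ with $\xi\in[-1,1]$, and $\xi$ is determined as in \eqref{xin} with $e_n=0$. So $\bar u_h$ is unique and has a single jump, at $\ell_n(\Theta^{-1}(\theta))$, where $\tau\in I_n$. Since $\mu\ne0$, we have $\Theta^{-1}(\theta)\ne\theta$, and
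\[
\|\bar u_h-\bar u\|_2^2=\frac h2\,|\Theta^{-1}(\theta)-\theta|.\qedhere
\]
\end{proof}

\appendix

\section{Inequalities for Legendre polynomials}\label{app}

Put $\Lambda=r(r+1)$. Legendre's equation $((1-s^2)P_r')'=-\Lambda P_r$ gives
\begin{equation}\label{Fform}
F(s)=\Lambda^{-1}(1-s^2)P_r'(s).
\end{equation}
The addition theorem \cite[\S15.7]{WW}, taken at two equal points, reads
\begin{equation}\label{add}
P_r(s)^2+2\sum_{k=1}^r\frac{(r-k)!}{(r+k)!}(1-s^2)^kP_r^{(k)}(s)^2=1,\qquad|s|\le1.
\end{equation}

\begin{lem}\label{lem-leg}
At each critical point of $P_r$ we have $|P_r|\le3^{-1/2}$. Moreover, $2\le\mu_r^*\le8/3$ for all $r\ge1$.
\end{lem}

\begin{proof}
Critical points exist only for $r\ge2$. They lie in $(-1,1)$ and satisfy $(1-s^2)P_r''=-\Lambda P_r$. The term $k=2$ in \eqref{add} therefore contributes $\frac{2\Lambda}{\Lambda-2}P_r^2\ge2P_r^2$, and so $3P_r^2\le1$.

Next, let $\sigma$ be the difference quotient in \eqref{mustar}. We show that $\sigma F(\xi)\le1/2$. This product is unchanged when $P_r$ is replaced by $P=\pm P_r$ in both factors, so we may assume that $\sigma>0$. Let $\mathcal L$ be the line of slope $\sigma$ through $(\xi,P(\xi))$.

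If $P'(\xi)\ge\sigma$, put $c=\xi$. Otherwise let $c$ be the next zero of $P-\mathcal L$ from $\xi$ in the direction of $s$; then $(y-\xi)(P-\mathcal L)(y)<0$ for $y$ between $\xi$ and $c$. In both cases $P'(c)\ge\sigma$ and
\[
\int_\xi^cP\,dy\le\int_\xi^c\mathcal L\,dy=\frac{P(c)^2-P(\xi)^2}{2\sigma}.
\]
By \eqref{Fform} and the term $k=1$ in \eqref{add},
\[
\sigma F(\xi)\le\sigma F(c)+\frac12P(c)^2\le\frac{(1-c^2)P'(c)^2}\Lambda+\frac12P(c)^2\le\frac12.
\]
Thus $\mu_r^*\ge2$.

Finally, put $y=\Lambda(1-\xi)/2$ in the expansion
\[
P_r(\xi)=\sum_{k=0}^r(-1)^k\binom rk\binom{r+k}k\Big(\frac{1-\xi}2\Big)^k.
\]
The ratio of term $k+1$ to term $k$ has modulus at most $y/(k+1)^2$. Hence $1-y\le P_r(\xi)\le1-y+y^2/4$ for $0\le y\le1$. At $y=1$ we get $F(\xi)\ge(1-\xi)/2$ and $1-P_r(\xi)\ge3/4$. Taking $s=1$ in \eqref{mustar} gives $1/\mu_r^*\ge3/8$.
\end{proof}

\end{document}
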